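# QUILT: Local Backdoor Mitigation for General Input Distributions with Nearly Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model obtained from an untrusted vendor may hide a backdoor that no efficient test can find. Local mitigation avoids detection altogether: it recomputes the prediction at a given input from the model's answers at a few random inputs. Existing local mitigators assume inputs that are uniform on a convex body and labels that are close to a polynomial, and it has been asked whether broader families of distributions allow mitigation. We give a mitigator, QUILT, for labels close to any sum of $d$-feature terms, such as an ensemble of depth-$d$ trees, and for inputs whose $n$ features are independent given an arbitrary latent variable. This covers unknown product distributions, bounded-degree graphical models at any temperature, and every categorical distribution after smoothing. For fixed $d$ and category probabilities bounded below, QUILT is secure at every input, uses no labels, and makes $(\log n)^{1+o(1)}$ queries. Its query complexity, corruption tolerance and error inflation are all nearly optimal. Even on the uniform Boolean cube, the best previous query bound was $\tilde O((\log n)^d)$.

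## 1 Introduction

Predictive models are often trained by one party and used by another. The trainer can plant a backdoor, so that the model is accurate on typical inputs but returns a chosen answer whenever a trigger is present (Gu et al., 2017). Inspection does not solve the problem, because backdoors can be made computationally or even statistically undetectable (Goldwasser et al., 2022; Bogdanov et al., 2026).

Goldwasser et al. (2025) showed that a backdoor can sometimes be removed without being found. Their approach follows program self-correction (Blum et al., 1993). To predict at a suspicious input $x^*$, one queries the model at several correlated inputs, each of which looks typical on its own, and combines the answers. They carried this out for polynomial labels and uniform inputs on a convex body. Their Section 9 asks for broader families of distributions, closer to real data, that support mitigation.

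Tabular data show two obstacles. First, the input distribution is usually unknown, and its features may be skewed, categorical or dependent. A query that does not follow this distribution can be answered arbitrarily, at no cost to the vendor's test accuracy. Second, standard models for such data, including boosted trees and additive models with interactions, are not polynomials along lines, so interpolation on a line does not apply.

We address both obstacles with **QUILT** (**Q**ueries **U**nder the **I**nput **L**aw against **T**riggers). The method **(1) applies to every interaction model of bounded order, (2) accesses the input distribution only through small blocks of unlabeled records, and (3) uses a nearly optimal number of queries.** The third property rests on a new combinatorial construction, which also determines the query complexity of correcting low-degree real polynomials on the Boolean cube up to a factor $(\log n)^{o(1)}$.

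Section 2 places these results in the literature, and Section 3 sets up the problem. Sections 4 and 5 present the method and its guarantees. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Backdoor Mitigation and Our Contributions

***Global mitigation vs. local mitigation.*** A global mitigator outputs a whole new model. Goldwasser et al. (2025) give one for Fourier-heavy labels on the uniform cube. A local mitigator outputs one prediction and can be much cheaper. For polynomials of fixed degree $d$ on a convex body in $\mathbb R^n$, their local mitigator uses a number of queries that does not depend on $n$, and it inflates the model's error by a factor of order $n^d$. We study local mitigation, since an interaction model of order $d$ has $\Omega(n^d)$ free parameters.

***Continuous domains vs. discrete domains.*** On $\{0,1\}^n$ with the uniform distribution, the noiseless form of our problem is the local correction of low-degree polynomials. Over the reals, Bafna et al. (2020) proved that $\Omega(\log n/\log\log n)$ queries are necessary, already for degree one. Amireddy et al. (2024) achieved $\tilde O(\log n)$ queries for degree one. Amireddy et al. (2025a) achieved $\tilde O((\log n)^d)$ for degree $d$, and Amireddy et al. (2025b) extended this approach to sums of $d$-juntas on grids of constant side length. These upper bounds hold over every Abelian group and up to half the minimum distance. They assume a uniform input distribution and exact answers outside the corrupted set. To our knowledge, it has remained open whether the exponent of $\log n$ must grow with $d$.

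***Our contributions.*** We show that the exponent need not grow: for real-valued models, $(\log n)^{1+o(1)}$ queries suffice for every fixed $d$. We obtain this bound with approximate answers and for a large class of input distributions. For categorical features whose categories have conditional probability at least $p$, the results are as follows. The necessary conditions hold for independent Bernoulli($p$) features when $n$ is large.

| | QUILT | Necessary |
|---|---|---|
| Queries | $p^{-d}\log(2/p)\,(\log n)^{1+o(1)}$ | $\Omega(\max\{p^{-d},\log n/\log\log n\})$ |
| Corruption rate $\alpha$ | up to $c\,p^d$ | below $p^d$ |
| Error inflation | $(n/p)^{d/2}n^{o(1)}$ | $\Omega((n/p)^{d/2}/\log^d(2/\alpha))$ |

Several ingredients come from earlier work. From Amireddy et al. (2024, 2025a) we take the reduction to nearly balanced interpolating sets, the use of geometric weights, and error reduction by hypercontractivity. The logarithmic lower bound adapts the argument of Bafna et al. (2020). Perturbing a record feature by feature, with a hold-out sample that keeps its distribution unchanged, is the distribution-invariant privatization of Bi and Shen (2023). Our version resembles data swapping (Dalenius and Reiss, 1982). The main new ingredient is the interpolating set of Theorem 1. Its construction combines symmetrization (Minsky and Papert, 1969), evaluated at infeasible counts as in Grigoriev (2001), with a recursion modeled on the multiplication algorithm of Toom (1963).

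## 3 Local Mitigation and Latent Product Distributions

***Notations.*** We write $[n]=\{1,\dots,n\}$ and use $|A|$ for Lebesgue measure or cardinality. The order $d\ge1$ is fixed. The positive constants $c,C$ and all $o(\cdot)$ terms depend only on $d$. We assume $n\ge\max\{3,d\}$ and put
$$\ell(n)=\log n\cdot\exp\big(C\sqrt{\log\log n}\big)=(\log n)^{1+o(1)}.$$

### 3.1 Local Mitigation

A population $P$ is the law of $(X,Y)$, where $X=(X_1,\dots,X_n)$ and $Y\in\mathbb R$. A function $f$ is *$(\alpha,\delta)$-accurate* if $\mathbb P(|f(X)-Y|>\delta)\le\alpha$. An adversary who knows $P$ and our algorithm chooses an accurate function $\tilde f$ and an input $x^*$. The algorithm then draws its random coins and unlabeled records, and queries $\tilde f$. The following definition follows Goldwasser et al. (2025).

**Definition 1 (Local Mitigation).** An algorithm is a local mitigator with error $\eta$ and failure probability $\zeta$ if, for each population $P$ under consideration, there is an *ideal predictor* $g_P$ with the following property. For every $(\alpha,\delta)$-accurate $\tilde f$ and every $x^*$, the output $\hat y$ satisfies
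$$\mathbb P\big(|\hat y-g_P(x^*)|>\eta\big)\le\zeta .$$

The ideal predictor does not depend on $\tilde f$, so the definition limits the vendor's influence at every input. For the mitigator to be useful, $g_P$ must also predict well.

### 3.2 Interaction Models and Latent Product Distributions

**Definition 2 (Interaction Model).** A function $h$ has *order $d$* if $h(x)=\sum_{|S|\le d}h_S(x_S)$ for arbitrary measurable real functions $h_S$.

Polynomials of degree $d$ have order $d$. So does any weighted sum of decision trees of depth $d$, however many trees it contains.

**Definition 3 (Latent Product Distribution).** The input has a latent product distribution if there is a random variable $\theta$, on an arbitrary space, given which $X_1,\dots,X_n$ are independent. A *hold-out block* of size $M$ is an $M\times n$ array obtained by drawing a fresh $\theta$ and then $M$ independent rows from the law of $X$ given $\theta$.

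Our algorithm sees hold-out blocks only. It is not told $\theta$ or any of the distributions.

**Example 1 (Unknown Product Distributions).** If the features are independent, a hold-out block is just $M$ unlabeled records.

**Example 2 (Arbitrary Distributions after Smoothing).** Let $\theta$ have any distribution on $[a]^n$. Obtain $X$ by replacing each feature, independently with probability $\tau$, by a uniform symbol. Every category then has conditional probability at least $\tau/a$. One unsmoothed record yields a block of any size. Accuracy is measured under the smoothed population.

**Example 3 (Graphical Models).** Let $\mathbb P(X=x)\propto\prod_e\psi_e(x_e)$ on $[a]^n$, where the factors have bounded size, $1\le\psi_e\le B$, and each feature occurs in at most $D$ factors. Let $\nu=(1-\tau)I+\tau\mathbf 1\mathbf 1^\top/a$. For a small $\tau$ that does not depend on $n$, every tensor $\psi'_e=(\nu^{-1})^{\otimes|e|}\psi_e$ is positive, because $\nu^{-1}\to I$ as $\tau\to0$. The joint law
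$$\mathbb P(\theta,x)\propto\prod_e\psi'_e(\theta_e)\prod_{j\in e}\nu(\theta_{e,j},x_j),\qquad\theta_e\in[a]^e,$$
has the required marginal. Given $\theta$, the features are independent and each category has probability at least $(\tau/a)^D/a$. Given $X$, the $\theta_e$ are independent. One unlabeled record and the known factors therefore yield a block, with no assumption on mixing.

## 4 The Proposed Method

### 4.1 The Prototype Corrector: The Uniform Cube

We begin with a polynomial $\varphi$ of degree at most $d$ on $\{0,1\}^N$ and an oracle $\tilde\varphi$ that is close to it at most points. The goal is to compute $\varphi(b^*)$ at an arbitrary point $b^*$.

**Definition 4 (Signed Design).** A signed design of precision $k$ consists of sets $A_1,\dots,A_q\subseteq[0,1)$ with $\big||A_i|-\frac12\big|\le2^{-k}$ and real numbers $\lambda_1,\dots,\lambda_q$ such that
$$\sum_{i=1}^q\lambda_i\mathbf 1\{T\subseteq A_i\}=1\qquad\text{for every set }T\subseteq[0,1)\text{ of at most }d\text{ points}.$$

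Give each coordinate an independent uniform tag $\xi_j\in[0,1)$. Let $b^{(i)}$ agree with $b^*$ exactly at the coordinates whose tags lie in $A_i$. Expanding $\varphi$ in the indicators of agreement with $b^*$ gives
$$\varphi(b^*)=\sum_{i=1}^q\lambda_i\varphi(b^{(i)}).\tag{1}$$
If $2^{-k}$ is of order $N^{-1/2}$, each $b^{(i)}$ is nearly uniform, so it is unlikely to be corrupted.

A union bound in (1) needs a corruption rate well below $1/q$. To allow a constant rate, we define randomized oracles $O_0=\tilde\varphi,O_1,O_2,\dots$. One *trial* for $O_{\iota+1}(b)$ colors the coordinates independently and uniformly from $\{0,\dots,d+1\}$ and computes
$$\sum_{\emptyset\ne S\subseteq[d+1]}(-1)^{|S|+1}O_\iota(b^S),\tag{2}$$
where $b^S$ is $b$ with the coordinates colored in $S$ flipped. The value $O_{\iota+1}(b)$ is the median of three independent trials.

> **Algorithm 1: The cube corrector**
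>
> **Input:** An oracle $\tilde\varphi$ on $\{0,1\}^N$ and a point $b^*$. If $N<3$, add dummy coordinates.
> 1. Take the design of Theorem 1 with $k=\lceil\frac12\log_2N\rceil+1$.
> 2. Draw the tags and form $b^{(1)},\dots,b^{(q)}$.
>
> **Output:** $\sum_i\lambda_iO_\iota(b^{(i)})$, with the depth $\iota$ specified in Appendix B.

The difficulty is to make $q$ small. Our construction cancels the excess measure of a set by formally adding or removing about $2^k$ tiny cells. Realizing that count in binary takes $k$ digits, and their interactions cost about $k^d$ sets. We instead write $2^k=y^m$ and interpolate from $dm+1$ points in which the only large number is $y=2^{k/m}$. After $L$ such steps, with $m^L\approx k$, there are at most about $(d+1)^Lk$ points. Each involves only $k^{o(1)}$ digits, so the $d$th power is paid only on that small number.

### 4.2 The Proposed Mitigator with Hold-out Blocks

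For a general input distribution, we build the cube from the entries of a hold-out block. In each column we mark $K$ of the $M$ entries as close to $x^*_j$, and we set $\sigma=K/M$. Choosing a marked entry with probability $\sigma$, and an unmarked one otherwise, is the same as choosing a uniform entry. The record assembled in this way has exactly the input distribution, whatever $x^*$ is.

The resulting cube has bias $\sigma$, and we cover it by uniform subcubes. By Möbius inversion, every polynomial $\varphi$ of degree at most $d$ on $\{0,1\}^G$ satisfies
$$\varphi(\mathbf 1)=\sum_{|S|\le d}\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\varphi(\mathbf 1_{S'})=:\sum_{|S|\le d}c_S\,\varphi(\mathbf 1_S),\qquad\sum_S|c_S|\le(2G+1)^d.\tag{3}$$
Take $G=\lceil d/(2\sigma)\rceil$ and let $\mathcal S$ be the family of subsets of $[G]$ of size at most $d$. Split $[0,1)$ into $G$ equal intervals, and let $I_S$ be the union of those indexed by $S$. For each $S\in\mathcal S$, fix a set $\Omega_S\supseteq I_S$ of measure $2\sigma$.

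> **Algorithm 2: The QUILT mitigator**
>
> **Input:** An oracle $\tilde f$, an input $x^*$, integers $K\le M/2$, a marking rule, and a number of rounds $s$. Perform the following steps independently in each round.
> 1. Draw a hold-out block of size $M$ and mark $K$ entries in each column.
> 2. In each column $j$, independently choose a uniform marked entry $Z_j$ and a uniform unmarked entry $Z'_j$. Call $Z=(Z_1,\dots,Z_n)$ the *anchor*.
> 3. For $b\in\{0,1\}^n$, let $x(b)_j$ be $Z_j$ if $b_j=1$ and $Z'_j$ otherwise.
> 4. Draw independent uniform tags $\xi_1,\dots,\xi_n$. For $S\in\mathcal S$, put $R_S=\{j:\xi_j\in\Omega_S\}$.
> 5. For each $S$, apply Algorithm 1 to $b\mapsto\tilde f(x(b))$ on the subcube $\{b:b_j=0\text{ for }j\notin R_S\}$, at the point $(\mathbf 1\{\xi_j\in I_S\})_j$. Let $v_S$ be the median of $\lceil8\log(30|\mathcal S|)\rceil$ independent runs.
> 6. Record $\sum_Sc_Sv_S$.
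>
> **Output:** The median $\hat y$ of the $s$ recorded values.

**Remark 1 (Cost of the Method).** All queries are nonadaptive, and no labels are used. The design can be computed in time $n^{o(1)}$. For fixed $\sigma$ and the marking rules below, one round takes time $n^{1+o(1)}$ apart from evaluating $\tilde f$.

## 5 Theoretical Guarantees

### 5.1 Correction on the Cube

**Theorem 1 (Nearly Linear Signed Designs).** For every integer $k\ge2$ there is a signed design of precision $k$ with
$$q\le k\exp\big(C\sqrt{\log k}\big),\qquad\sum_i|\lambda_i|\le2^{dk+o(k)}.$$

**Theorem 2 (Local Correction).** There is $c_0>0$, depending only on $d$, with the following property. Let $N\ge3$, let $\varphi:\{0,1\}^N\to\mathbb R$ have degree at most $d$, and suppose $|\tilde\varphi-\varphi|\le\delta$ on all but a $c_0$ fraction of the cube. For every $b^*$, Algorithm 1 makes at most $\ell(N)$ queries, and with probability at least $3/4$ its output is within $N^{d/2+o(1)}\delta$ of $\varphi(b^*)$.

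With $\delta=0$ the output is exact. Together with the lower bound of Bafna et al. (2020), this shows that correcting real polynomials of any fixed degree from a small constant fraction of errors takes $(\log N)^{1\pm o(1)}$ queries.

### 5.2 Security for General Input Distributions

**Assumption 1.** The input has a latent product distribution, and some function $h$ of order $d$ is $(\alpha,\delta)$-accurate. We fix one such $h$ for each population.

**Theorem 3 (Security of QUILT).** Suppose Assumption 1 holds, $1/n\le\sigma\le1/2$, and $\alpha\le c\sigma^d$. Algorithm 2 makes at most $Cs\,\sigma^{-d}\log(1/\sigma)\,\ell(n)$ queries. There is
$$\Lambda=(n/\sigma)^{d/2}n^{o(1)}$$
such that the following holds for every marking rule, every $(\alpha,\delta)$-accurate $\tilde f$ and every $x^*$. If real numbers $g$ and $\eta$ satisfy $\mathbb P(|h(Z)-g|>\eta)\le1/10$, then
$$\mathbb P\big(|\hat y-g|>\Lambda\delta+\eta\big)\le e^{-s/6}.$$

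It remains to choose a marking rule that does not use $\tilde f$ and makes $h(Z)$ concentrate. For categorical features, the anchor can be made equal to $x^*$.

**Corollary 1 (Categorical Features).** Suppose Assumption 1 holds, each category of each feature has probability at least $p\ge3/n$ given $\theta$, and $\alpha\le cp^d$. Take $K=\lceil4\log(10n)\rceil$ and $M=K\lceil2/p\rceil$, and mark entries equal to $x_j^*$ first. Then QUILT is a local mitigator with ideal predictor $h$, error $(n/p)^{d/2}n^{o(1)}\delta$ and failure probability $e^{-s/6}$. It makes at most $Cs\,p^{-d}\log(2/p)\,\ell(n)$ queries.

For continuous features, take $K=1$ and $M$ odd. Sort $x_j^*$ together with column $j$, pair the ranks as $(1,2),(3,4),\dots$, and mark the partner of $x_j^*$. This rule maps a random input to an anchor with exactly the same distribution, which keeps the errors in different features from accumulating.

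**Corollary 2 (Continuous Features).** Suppose Assumption 1 holds with independent real features that have unknown continuous distribution functions $F_j$. Suppose also that
$$|h(x)-h(x')|\le\beta_j|F_j(x_j)-F_j(x'_j)|$$
whenever $x$ and $x'$ differ only in feature $j$. Let $3\le M\le n$ be odd and let $\alpha\le cM^{-d}$. With rank pairing, QUILT is a local mitigator with error
$$(nM)^{d/2}n^{o(1)}\delta+7\|\beta\|_2/M$$
and failure probability $e^{-s/6}$. Its ideal predictor satisfies $\mathbb E(g_P(X)-h(X))^2\le4\|\beta\|_2^2/M^2$.

The marginals need not have densities, bounded supports or moments. The terms involving $\beta$ have no explicit dependence on $n$.

### 5.3 Near-Optimality

**Theorem 4 (Lower Bounds).** Let the features be independent Bernoulli($p$) variables with known $p\le1/2$. Let $\delta>0$ and $1/(pn)\le\alpha\le1$. Consider an algorithm that uses no labels and at most $q$ adaptive queries. Suppose that, whenever $Y=h(X)$ with $h$ of order $d$ and $\tilde f$ is $(\alpha,\delta)$-accurate, it returns $h(\mathbf 1)$ to within $\Lambda\delta<\infty$ with probability at least $2/3$. Then:

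1. $\alpha<p^d$;
2. $\Lambda\ge\big(\sqrt{n/p}\,/\,(8\log(2/\alpha))\big)^d$;
3. $q\ge(2p)^{-d}$ and $q\cdot q!\ge\sqrt{\alpha n/2}$.

For fixed $\alpha$, the last inequality gives $q=\Omega(\log n/\log\log n)$. Part 1 shows that some condition on the input distribution, such as our lower bound on category probabilities, is needed to recover $h$ at every input. The two bounds in part 3 are separate, and we do not claim that their product is necessary.

## 6 Discussion

**Scope of the Guarantees.** Local mitigation requires neither a convex domain nor polynomial labels. Bounded interaction order and conditional independence are enough, and the price is a nearly logarithmic number of queries. The guarantee is informative when $\delta$ is small compared with $n^{-d/2}$. Theorem 4 shows that this restriction is unavoidable for recovering $h$ at every input without labels. Our results are asymptotic in $n$, and the constants grow quickly with $d$.

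**Future Directions.** For dependent features we use blocks whose rows share a latent variable. It would be useful to know what can be done with independent unlabeled records alone. It is also open whether the factor $\exp(C\sqrt{\log\log n})$ can be removed, and whether Theorem 2 extends to all Abelian groups.

# Appendix

## A Proof of Theorem 1 (Signed Designs)

All sets that we construct are finite unions of half-open intervals with rational endpoints. For such a set $A$, define the vector
$$[A]=\big(\mathbf 1\{T\subseteq A\}\big)_T,$$
indexed by the sets $T\subseteq[0,1)$ of at most $d$ points. The *defect* of $A$ is $|A|-1/2$. The *cost* of a linear combination is the sum of the absolute values of its coefficients. Upper bounds on costs multiply when combinations are substituted into one another. We must write the vector of the full interval as a short combination, of bounded cost, of vectors $[B]$ with small defect.

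### A.1 Crucial tools

**Lemma A.1 (Interpolation).** Let $z_0<\dots<z_e$ be integers within distance $R$ of $y$. For every vector-valued polynomial $\pi$ of degree at most $e$, the value $\pi(y)$ is a combination of $\pi(z_0),\dots,\pi(z_e)$ of cost at most $(2R)^e$.

*Proof.* The $i$th Lagrange coefficient has absolute value at most $R^e/(i!\,(e-i)!)$. Sum over $i$. ∎

Put $r=5d+4$ and fix a set $A$ with $1/4\le|A|\le3/4$. A *register* of rational weight $w$ consists of $r$ disjoint sets, called cells, each of measure $|w|$. The cells lie outside $A$ if $w\ge0$ and inside $A$ if $w<0$. A *frame* is a finite list of registers whose cells are all disjoint. A register can be added to a frame as long as $r\sum_j|w_j|\le1/4$ holds afterwards.

Consider a frame with $J$ registers. For a set $T$ as above, let $a_j$ be the number of cells of register $j$ that meet $T$, and let $T_0$ be the set of points of $T$ that lie in no cell. For $u\in\mathbb R^J$, define
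$$\Phi(u)_T=\mathbf 1\{T_0\subseteq A\}\prod_{j:w_j\ge0}\frac{(u_j)_{a_j}}{(r)_{a_j}}\prod_{j:w_j<0}\frac{(r-u_j)_{a_j}}{(r)_{a_j}},$$
where $(v)_a=v(v-1)\cdots(v-a+1)$. We call $u_j$ the *digit* in register $j$. The map $\Phi$ has three properties.

* **(P1)** It is a polynomial of total degree at most $d$, since $\sum_ja_j\le d$.
* **(P2)** Adding a register with digit $0$ leaves $\Phi(u)$ unchanged. Indeed, a point of $T$ in a new cell outside $A$ makes the entry zero both before and after, and new cells inside $A$ contribute the factor one. In particular, $\Phi(0)=[A]$.
* **(P3)** If $u\in\{0,\dots,r\}^J$, then $\Phi(u)$ is the expectation of $[B]$, where $B$ is obtained from $A$ by toggling $u_j$ uniformly chosen cells of register $j$, independently over $j$. Every such $B$ has measure $|A|+\langle w,u\rangle$.

The next lemma realizes digits outside $\{0,\dots,r\}$.

**Lemma A.2 (Carrying).** Let $t\ge1$ be an integer and let $u\in\mathbb Z^J$ satisfy $\|u\|_\infty\le2^t$. Suppose $2^{t+2}r\sum_j|w_j|\le1/4$. Then $\Phi(u)$ is a combination, of cost at most $2^{CJt^2}$, of at most $C(Jt)^d$ vectors $[B]$ with $|B|=|A|+\langle w,u\rangle$.

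*Proof.* Extend each register, of weight $w$ say, to a chain of registers numbered $0,\dots,t+1$, with weights
$$w,\ 2w,\ \dots,\ 2^tw,\ -2^tw.$$
The hypothesis leaves room for them. Give the new registers the digit $0$, which does not change $\Phi$ by (P2).

We process the chains one after another. Suppose the registers before position $i$ in the current chain have digits in $\{0,\dots,r\}$, register $i$ has an integer digit $v$ with $|v|\le2^{t-i}+2d+1$, and the later registers have digit $0$. This holds initially with $i=0$.

If $i<t$, put $(z,(v-z)/2)$ in registers $i$ and $i+1$. This line passes through the current point at $z=v$, and the total weight $\langle w,u\rangle$ is constant along it. By (P1), we may interpolate from the $d+1$ integers $z\in[0,2d+1]$ with the parity of $v$. The next digit is then an integer of absolute value at most $2^{t-i-1}+2d+1$.

If $i=t$, then $|v|\le2d+2$. Use the line $(z,z-v)$, which also preserves the total weight, and the nodes $z=2d+2,\dots,3d+2$. Both resulting digits lie in $\{0,\dots,r\}$.

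There are $J(t+1)$ successive interpolations, each of cost at most $2^{Ct}$ by Lemma A.1. By (P3), we obtain a combination of vectors $[B]$ with the required measure and cost.

It remains to reduce the number of terms. Every $B$ is obtained by toggling some of the same $n_0=rJ(t+2)$ cells, and $[B]$ is a polynomial of degree at most $d$ in the toggle indicators. These vectors therefore span a space of dimension at most $(n_0+1)^d$. If the vectors with nonzero coefficients are linearly dependent, add a multiple of a dependency to the coefficients. The cost is an affine function of that multiple until some coefficient vanishes. We can thus make a coefficient vanish without increasing the cost. Repeating this leaves at most $(n_0+1)^d$ terms. ∎

### A.2 Reducing the defect

The first reduction is inefficient, and we use it only to make room for the second.

**Lemma A.3 (Coarse Reduction).** Let $A$ have defect $\Delta$ with $|\Delta|\le1/(16r)$, and let $t\ge1$ be an integer with $2^t\ge d$. Then $[A]$ is a combination, of cost at most $2^{Ct^2}$, of at most $Ct^d$ vectors $[B]$ whose defects are at most $2^{-t}$ in absolute value.

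*Proof.* Use one register of weight $-2^{-t}\Delta$. Interpolate $\Phi(0)=[A]$ from $\Phi(2^t-i)$ for $i=0,\dots,d$. Lemma A.2 applies to each of these, because $4r|\Delta|\le1/4$. The resulting sets have defect $i2^{-t}\Delta$, and $d|\Delta|\le1$. ∎

**Lemma A.4 (Recursive Reduction).** Let $m\ge2$ and $L\ge1$ be integers. Put $\Gamma=(dm)^m$ and $t=\lceil\log_2(3\Gamma^L)\rceil$. Let $A$ have defect $\Delta$ with $|\Delta|\le2^{-3t}/(16r)$. Then $[A]$ is a combination of at most $C(dm+1)^Lt^{2d}$ vectors $[B]$ whose defects are at most $2^{-m^L}$ in absolute value. The cost is at most
$$2^{\,dm^L(1+2/m)+Ct^3}.$$

*Proof.* Put $y_l=2^{m^{L-l}}$ for $0\le l\le L$, so that $y_{l+1}^m=y_l$ and $y_L=2$. A *state of depth $l$* is a frame with at most $ml$ registers, together with integer vectors $W$ and $V$, such that

1. $\|W\|_\infty\le\Gamma^l$ and $\|V\|_\infty\le\Gamma^l$;
2. $y_l|\langle w,V\rangle|\le\Gamma^l|\Delta|$ and $\|w\|_\infty\le\Gamma^l|\Delta|$;
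3. $|\Delta+\langle w,W+y_lV\rangle|\le1/y_0$.

The *value* of the state is $\Phi(W+y_lV)$. Since $mL\le t$ and $\Gamma^L\le2^t$, any list of at most $mL$ weights bounded by $\Gamma^L|\Delta|$ satisfies
$$2^{t+2}r\sum_j|w_j|\le2^{3t+2}r|\Delta|\le1/4.\tag{4}$$
There is therefore room for all the registers added below. Throughout, $0^0=1$.

*The first level.* Put $y=y_1$. Create $m$ registers with weights $-\Delta y^{j-m}$ and unit vectors $e_j$, for $0\le j<m$. Define
$$V(z)=\sum_{j=0}^{m-1}z^{m-1-j}e_j,\qquad W(z)=-zV(z),\qquad u(z)=W(z)+yV(z).$$
Then $u(y)=0$, so $\Phi(u(y))=[A]$. The geometric sum gives
$$\Delta+\langle w,u(z)\rangle=\Delta-\Delta\,\frac{y^m-z^m}{y^m}=\frac{\Delta z^m}{y_0}.$$
Let $z\in\{0,\dots,dm\}$. Condition 1 is immediate, and condition 3 follows from $\Gamma|\Delta|\le1$. Condition 2 holds because
$$y|\langle w,V(z)\rangle|\le m(dm)^{m-1}|\Delta|\le\Gamma|\Delta|.$$
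By (P1), $\Phi(u(z))$ has degree at most $dm$ in $z$. Hence $[A]$ is a combination of the values of $dm+1$ states of depth $1$.

*The later levels.* Take a state $(W,V)$ of depth $l<L$, and put $y=y_{l+1}$ and $\omega=\langle w,V\rangle$. Add $m-1$ registers with weights $y^j\omega$ and unit vectors $e_j$, for $1\le j<m$. Define
$$V(z)=z^{m-1}V+\sum_{j=1}^{m-1}z^{m-1-j}e_j,\qquad W(z)=W-\sum_{j=1}^{m-1}z^{m-j}e_j.$$
Then
$$u(z):=W(z)+yV(z)=W+yz^{m-1}V+(y-z)\sum_{j=1}^{m-1}z^{m-1-j}e_j.$$
At $z=y$ the new digits vanish and $u(y)=W+y_lV$. By (P2), $\Phi(u(y))$ is the value of the given state. Moreover,
$$\langle w,u(z)\rangle=\langle w,W\rangle+\omega\big(yz^{m-1}+y(y^{m-1}-z^{m-1})\big)=\langle w,W\rangle+y_l\,\omega$$
for every $z$, so condition 3 is preserved.

Let $z\in\{0,\dots,dm\}$. Condition 1 holds at depth $l+1$ because the $e_j$ are new coordinates. The new weights are at most $y_l|\omega|\le\Gamma^l|\Delta|$ in absolute value, and
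$$y|\langle w,V(z)\rangle|=|\omega|\sum_{j=0}^{m-1}z^{m-1-j}y^{j+1}\le m(dm)^{m-1}y_l|\omega|\le\Gamma^{l+1}|\Delta|.$$
This proves condition 2. Interpolating in $z$ writes the given value as a combination of the values of $dm+1$ states of depth $l+1$. Each of these states then extends its own copy of the frame. No relation between the frames of different branches is needed.

*The last level.* We have written $[A]$ as a combination of $(dm+1)^L$ values of depth $L$. By Lemma A.1, the interpolation that produces depth $l$ has cost at most $(2dm\,y_l)^{dm}$. The cost so far is therefore at most
$$(2dm)^{dmL}\,2^{d(m^L+m^{L-1}+\dots+m)}\le2^{2dt+dm^L(1+2/m)}.$$
A state of depth $L$ has at most $mL\le t$ registers, and $\|W+2V\|_\infty\le3\Gamma^L\le2^t$. By (4), Lemma A.2 replaces its value by at most $Ct^{2d}$ vectors $[B]$, at cost at most $2^{Ct^3}$. Their defects are bounded by condition 3. ∎

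### A.3 Completion of the proof

Choose $L=\lceil\sqrt{\log k}\,\rceil$ and $m=\lceil k^{1/L}\rceil$. Since $e^{\sqrt{\log k}-1}\le k^{1/L}\le e^{\sqrt{\log k}}$, we have
$$k\le m^L\le k(1+k^{-1/L})^L=k(1+o(1)),\qquad t\le\exp\big(C\sqrt{\log k}\big),$$
where $t$ is as in Lemma A.4.

Split $[1/2,1)$ into $8dr$ equal intervals. Apply (3) to each entry of $[B]$, where $B$ is the union of $[0,1/2)$ with a subfamily of these intervals. This writes the vector of the full interval as a combination, of constant length and cost, of vectors $[A]$ with defect between $0$ and $1/(16r)$. To each of them, apply Lemma A.3 with parameter $3t+\lceil\log_2(16r)\rceil$, and then Lemma A.4. The result is a signed design of precision $k$ with
$$q\le Ct^{3d}(d+1)^Lm^L\le k\exp\big(C\sqrt{\log k}\big)$$
and cost at most $2^{dm^L(1+2/m)+Ct^3}=2^{dk+o(k)}$. ∎

For Remark 1, note that each application of Lemma A.2 involves $O(t^2)=k^{o(1)}$ cells. Enumerating its terms and reducing them by rational linear programming takes time $2^{o(k)}$.

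## B Proof of Theorem 2 (Local Correction)

Let $\mathsf T_\rho$ be the operator that averages a function over independent flips of each coordinate with probability $(1-\rho)/2$. We use the hypercontractive inequality
$$\|\mathsf T_\rho f\|_2\le\|f\|_{1+\rho^2},\qquad|\rho|\le1,$$
under the uniform measure (O'Donnell, 2014, Chapter 9). Negative $\rho$ reduces to positive $\rho$ by flipping all coordinates.

*Error reduction.* Put $\delta_\iota=2^{(d+1)\iota}\delta$ and $\varepsilon_\iota(b)=\mathbb P(|O_\iota(b)-\varphi(b)|>\delta_\iota)$. Let $\bar\varepsilon_\iota$ be the mean of $\varepsilon_\iota$ over the cube.

The map $S\mapsto\varphi(b^S)$ has degree at most $d$ in $d+1$ indicator variables, so its alternating sum vanishes. Thus (2) is within $\delta_{\iota+1}$ of $\varphi(b)$ whenever all its calls are within $\delta_\iota$ of the truth. The median fails only if two trials fail. With $\rho_S=1-2|S|/(d+2)$, this gives
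$$\varepsilon_{\iota+1}\le3\Big(\sum_{S\ne\emptyset}\mathsf T_{\rho_S}\varepsilon_\iota\Big)^2.$$
Here $|\rho_S|\le\rho:=d/(d+2)$. Define $\kappa>0$ by $1+2\kappa=2/(1+\rho^2)$. Since $0\le\varepsilon_\iota\le1$, hypercontractivity yields
$$\bar\varepsilon_{\iota+1}\le3\cdot4^{d+1}\,\bar\varepsilon_\iota^{\,1+2\kappa}.$$
Take $c_0=(3\cdot4^{d+1})^{-1/\kappa}\le1/2$. By induction, $\bar\varepsilon_{\iota+1}\le\bar\varepsilon_\iota^{\,1+\kappa}$, and hence $\bar\varepsilon_\iota\le2^{-(1+\kappa)^\iota}$.

Algorithm 1 uses the smallest $\iota$ for which this bound is at most $1/(48q^2)$. The number of queries made by one call of $O_\iota$ and the factor $2^{(d+1)\iota}$ are then both at most $C(\log(3q))^C$.

*The queries of the design.* Let $\Delta_i$ be the defect of $A_i$. Our choice of $k$ gives $4\Delta_i^2\le1/N$. The coordinates of $b^{(i)}$ are independent, so its density with respect to the uniform measure has second moment $(1+4\Delta_i^2)^N\le3$. By the Cauchy–Schwarz inequality,
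$$\mathbb E\,\varepsilon_\iota(b^{(i)})\le\sqrt{3\bar\varepsilon_\iota}\le1/(4q).$$
With probability at least $3/4$, all $q$ calls are therefore within $\delta_\iota$ of the truth. By (1) and Theorem 1, the error is then at most $\delta_\iota\sum_i|\lambda_i|\le N^{d/2+o(1)}\delta$. The number of queries is at most $Cq(\log(3q))^C\le\ell(N)$. ∎

## C Proof of Theorem 3 and Its Corollaries

### C.1 Proof of Theorem 3

Consider one round, and put $\varphi(b)=h(x(b))$ and $\tilde\varphi(b)=\tilde f(x(b))$. The function $\varphi$ is a sum of functions of at most $d$ bits, so it has degree at most $d$. Also $\varphi(\mathbf 1)=h(Z)$.

Fix $S\in\mathcal S$ and let $b$ be uniform on its subcube. After averaging over the tags, the bits $b_j$ are independent Bernoulli($\sigma$) variables, independent of Steps 1 and 2. Condition on $\theta$, the block and the marks. In each column, $x(b)$ uses a given marked row with probability $\sigma/K=1/M$, and a given unmarked row with probability $(1-\sigma)/(M-K)=1/M$. These choices are independent across columns. The chosen row indices are thus independent of $\theta$ and the block. Given $\theta$, all entries of the block are independent, so $x(b)$ has exactly the law of $X$.

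Let $\varepsilon_S$ be the fraction of this subcube on which $|\tilde\varphi-\varphi|>2\delta$. Both $h$ and $\tilde f$ are accurate, so $\mathbb E\,\varepsilon_S\le2\alpha$. We exclude three events, each of probability at most $1/30$.

First, $|\mathcal S|\le C\sigma^{-d}$. Markov's inequality gives
$$\mathbb P\big(\max_S\varepsilon_S>c_0\big)\le2\alpha|\mathcal S|/c_0\le1/30$$
when the constant in $\alpha\le c\sigma^d$ is small enough.

Second, suppose all $\varepsilon_S\le c_0$. By Theorem 2 and Hoeffding's inequality, each $v_S$ is within $n^{o(1)}(|R_S|+3)^{d/2}\delta$ of the value of $\varphi$ at its target, except with probability $1/(30|\mathcal S|)$.

Third, $|R_S|$ is binomial with mean $2\sigma n\ge2$. Hence (3) gives
$$\mathbb E\sum_S|c_S|(|R_S|+3)^{d/2}\le C\sigma^{-d}(\sigma n)^{d/2}=C(n/\sigma)^{d/2}.$$
The sum exceeds $30$ times this bound with probability at most $1/30$.

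Now apply (3) to the restriction of $\varphi$ to points that are constant on each of the $G$ groups of tags. With probability at least $9/10$, the recorded value is within $\Lambda\delta$ of $h(Z)$. It is therefore within $\Lambda\delta+\eta$ of $g$ with probability at least $4/5$. By Hoeffding's inequality, the median of $s$ rounds fails with probability at most $e^{-2(0.3)^2s}\le e^{-s/6}$.

Each round makes at most $|\mathcal S|\lceil8\log(30|\mathcal S|)\rceil\ell(n)$ queries, which gives the stated count. ∎

### C.2 Proof of Corollary 1

Here $p/3\le\sigma\le p/2$. Given $\theta$, the number of entries of column $j$ equal to $x^*_j$ is binomial with mean at least $2K$. By Chernoff's bound, it is below $K$ with probability at most $e^{-K/4}\le1/(10n)$. Thus $Z=x^*$ with probability at least $9/10$. Apply Theorem 3 with $g=h(x^*)$ and $\eta=0$. ∎

### C.3 Proof of Corollary 2

The Lipschitz condition implies that $h$ is bounded. Define $g_P(x^*)=\mathbb E\,h(Z)$.

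*Security at every input.* The entry $Z_j$ is a neighbor of $x_j^*$ in sorted order. Applying $F_j$ turns column $j$ into $M$ independent uniform variables. On either side of $F_j(x^*_j)$, the probability that a neighbor exists and lies at distance more than $v$ is at most $(1-v)^M$. Hence, for every $x^*$,
$$\mathbb E\big(F_j(Z_j)-F_j(x_j^*)\big)^2\le2\int_0^12v(1-v)^M\,dv\le4/M^2.\tag{5}$$
The $Z_j$ are independent. The variance of $h(Z)$ in coordinate $j$ is at most the mean squared change caused by replacing $Z_j$ with $x^*_j$. The Efron–Stein inequality and (5) therefore give $\operatorname{Var}h(Z)\le4\|\beta\|_2^2/M^2$. By Chebyshev's inequality, Theorem 3 applies with $g=g_P(x^*)$ and $\eta=7\|\beta\|_2/M$.

*Accuracy of the ideal predictor.* Let $x^*=X$ be random. Then $X_j$ and column $j$ are $M+1$ independent draws from one continuous law. Given their sorted values, the rank of $X_j$ is uniform. The pairing is an involution, so $(X_j,Z_j)$ is exchangeable.

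Let $Q_j$ be the operator on $L^2(P_X)$ that replaces feature $j$ by its anchor and takes the expectation. By exchangeability and independence, the $Q_j$ are commuting self-adjoint contractions, $Z$ has the law of $X$, and $g_P=Q_1\cdots Q_nh$. For two commuting self-adjoint contractions, $(I-Q)(I-Q')\succeq0$, which says that $I-QQ'\preceq(I-Q)+(I-Q')$. Jensen's inequality and induction now give
$$\|g_P-h\|^2\le\mathbb E\big(h(Z)-h(X)\big)^2=2\langle h,(I-Q_1\cdots Q_n)h\rangle\le\sum_j2\langle h,(I-Q_j)h\rangle.$$
The $j$th summand is the mean squared change of $h$ when only $X_j$ is replaced by $Z_j$. By (5), it is at most $4\beta_j^2/M^2$. ∎

## D Proof of Theorem 4 (Lower Bounds)

Unlabeled records do not depend on $h$, so we treat them as part of the algorithm's randomness. Put $U(x)=\sum_j(x_j-p)$.

*Part 1.* If $\alpha\ge p^d$, the model $\tilde f=0$ is accurate for $h=a\,x_1\cdots x_d$ for every real $a$. One output distribution cannot approximate every $a$ to within $\Lambda\delta$ with probability $2/3$.

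*Part 2.* Let $v=4\log(2/\alpha)\ge2$. Since $pn\ge1$, Bernstein's inequality gives
$$\mathbb P\big(|U(X)|>v\sqrt{pn}\big)\le2e^{-v^2/(2+v)}\le\alpha.$$
Hence $\tilde f=0$ is accurate for both $h_\pm=\pm\delta\big(U/(v\sqrt{pn})\big)^d$. With probability at least $1/3$, the output is within $\Lambda\delta$ of both $h_+(\mathbf 1)$ and $h_-(\mathbf 1)$. Thus $\Lambda\delta\ge h_+(\mathbf 1)$, and the claim follows from $U(\mathbf 1)\ge n/2$.

*Part 3.* Let $\mathcal B=\{x:|U(x)|\le\sqrt{pn/\alpha}\}$. By Chebyshev's inequality, $\tilde f=h\mathbf 1_{\mathcal B}$ is accurate for every $h$. Let $\chi(x)$ be the vector of all multilinear monomials in $x$ of degree at most $d$. We claim that $\chi(\mathbf 1)$ lies in the span of at most $q$ vectors $\chi(x)$ with $x\in\mathcal B$.

Suppose not. There are finitely many such spans, so $\chi(\mathbf 1)$ is at distance at least some $\gamma>0$ from all of them. Give $h$ independent $N(0,\tau^2)$ coefficients and fix the algorithm's randomness. Conditional on the answers to its adaptive queries, the coefficient vector is Gaussian. Its covariance is $\tau^2$ times the projection onto the orthogonal complement of the queried vectors $\chi(x)$ with $x\in\mathcal B$. Thus $h(\mathbf 1)$ is conditionally Gaussian with variance at least $\tau^2\gamma^2$. The success probability tends to zero as $\tau\to\infty$, a contradiction.

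We may therefore write $\chi(\mathbf 1)$ as a combination of $\chi(x^{(1)}),\dots,\chi(x^{(q)})$ with $x^{(i)}\in\mathcal B$. Every set of $d$ features must lie in the support of some $x^{(i)}$. Since $\alpha pn\ge1$, each support has size at most $2pn$, so it contains at most a fraction $(2p)^d$ of these sets. This gives $q\ge(2p)^{-d}$.

Finally, keep only the monomials of degree at most one, and pass to a linearly independent subfamily. We obtain
$$(1,\mathbf 1)=\sum_i\lambda_i\,(1,x^{(i)}).$$
By Cramer's rule, each $\lambda_i$ is a ratio of determinants of zero–one matrices of size at most $q$, so $|\lambda_i|\le q!$. Applying the affine function $U$ gives
$$n/2\le U(\mathbf 1)=\sum_i\lambda_iU(x^{(i)})\le q\cdot q!\,\sqrt{pn/\alpha}.$$
Since $p\le1/2$, we conclude that $q\cdot q!\ge\sqrt{\alpha n/2}$. ∎
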